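# Interpolation Between Distant Modes: Separation Thresholds for Variational Inference Under Permutation Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Permuting hidden neurons gives a Bayesian neural network posterior many equivalent modes. Gelberg et al. (2024) observed that Gaussian variational inference (VI) interpolates between two modes until they are about five standard deviations apart. We ask what becomes of this threshold when the modes form a full permutation orbit. For symmetric Gaussian mixture targets, the answer depends on the depth and on the number $d$ of weights per neuron. With one hidden layer of width $n$, a width-independent separation suffices exactly when $d\le2$. For $d=2$ the transition is sharp: the bias per neuron is bounded above separation $(32\pi/\sqrt3)^{1/2}\approx7.62$, and can be unbounded below it. For $d\ge3$ the threshold has order $\sqrt{\log n}$. With two hidden layers it rises to $\sqrt n$, up to a factor $\sqrt{\log n}$. The results hold for both mean-field and full-covariance VI. The main tool is a sharp lower bound on the planar matching cost of arbitrarily correlated Gaussian points.

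## 1 Introduction

Variational Bayesian neural networks (BNNs) usually fit one Gaussian to a posterior with factorially many equivalent modes. This is harmless if the Gaussian selects a single mode, since all copies describe the same function.

Gelberg et al. (2024) showed that selection can fail. On a mixture of two unit Gaussians, they found numerically that the reverse KL optimum sits between the components until their distance exceeds $\alpha^*\approx5$. They also proved that equivalent modes become relatively close in wide networks, and proposed a symmetrized ELBO to correct the resulting bias.

Their analysis identifies nearby modes as a cause of interpolation. We ask the converse: *how far apart must equivalent modes be before symmetrized training becomes unnecessary?* The two-mode threshold turns out to be a poor guide. A Gaussian can gain entropy by spreading over exponentially many permutations, while paying only for its distance to the nearest one. For one hidden layer, that distance is an optimal matching cost, and two is the critical dimension of optimal matching.

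**Contributions.** (1) We determine when a width-independent separation controls the bias, and find the exact critical separation for $d=2$. (2) We show that the threshold is $\Theta(\sqrt{\log n})$ for all $d\ge3$, and $n^{1/2+o(1)}$ for deeper networks. (3) We show that the sampled symmetrized ELBO retains these biases unless it uses exponentially many permutations. (4) We prove a planar matching inequality with the optimal constant for all jointly Gaussian point configurations.

**Related work.** For a fixed collection of modes, selection in the small-noise limit follows from Lu et al. (2017). The preprint arXiv:2612.45843 treats Rényi objectives for a fixed mixture whose separation grows. Soletskyi et al. (2024) and Sheng et al. (2025) analyze mode collapse on two-component targets. Marks et al. (2026) show that a unique variational optimum inherits the symmetries of the target. To our knowledge, the dependence of the threshold on the permutation group has not been determined.

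The logarithm in planar matching is due to Ajtai et al. (1984). Its constant for i.i.d. uniform points was predicted by Caracciolo et al. (2014) and proved by Ambrosio et al. (2019), whose method we adapt for our upper bound. Clozeau and Mattesini (2023) allow weakly dependent samples. Our lower bound requires neither weak dependence nor a common law. The resulting balance of two logarithms resembles the argument of Kosterlitz and Thouless (1973). Our deep example combines the codes of Gallager (1963) with the gadget of Cai et al. (1992).

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. $H$ denotes entropy. We write $[x]$ for the counting measure of a tuple of points, and $W_2$ for the quadratic transport distance between measures of equal mass.

**Symmetric Gaussian mixtures.** Let a nontrivial finite group $G$ act orthogonally on a weight space $\mathcal W$. The symmetrization of a density $q$ is $q^G=|G|^{-1}\sum_g g_\#q$. Our target and its *separation* are
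$$p=\mathcal N(\mu,I)^G,\qquad \Delta=\min_{g\ne e}\|\mu-g\cdot\mu\|>0 .$$
The case $|G|=2$ is the two-mode experiment of Gelberg et al.

Fix as variational family either the mean-field Gaussians or all nondegenerate Gaussians. Throughout, $q^*$ is any global minimizer of $\mathrm{KL}(q\|p)$ in this family. Minimizers exist because $-\log p(\omega)=\|\omega\|^2/2+O(1+\|\omega\|)$ makes the objective coercive.

**Permutation symmetries of MLPs.** For an MLP, $G$ is the product of the symmetric groups of the hidden layers. With one hidden layer of width $n$, we omit the output bias, which $G$ fixes. Then $G=S_n$ permutes the blocks of $\mathcal W=(\mathbb R^d)^n$, and
$$\Delta^2=2\min_{i\ne j}\|\mu_i-\mu_j\|^2 .$$
The tractable BNN of Gelberg et al. has $d=1$. A scalar network without biases has $d=2$. A network with biases and trainable output weights has $d\ge3$.

**Bias, gain and overlap.** Let $x\sim q$, and let $g$ be independent and uniform on $G$. Define
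$$B(q)=\mathrm{KL}(q^G\|p),\qquad \Gamma(q)=\log|G|-\mathrm{KL}(q\|p),\qquad S(q)=H(g\mid g\cdot x).$$
The *bias* $B$ is the error that remains once equivalent weights are identified. Symmetrized VI recovers $p$ exactly, so $B(q^*)$ is the symmetrized ELBO lost by training without symmetrization. The *gain* $\Gamma$ measures the advantage over fitting an isolated mode. The *overlap* $S$ measures how much $q$ meets its own permuted copies.

Put $D(x)=\min_g\|x-g\cdot\mu\|^2$, and let $\hat g(x)$ be the almost everywhere unique minimizer. For one hidden layer, $D(x)=W_2^2([x],[\mu])$.

**Proposition 2.1.** *Let $x\sim q$ be Gaussian with covariance $\Sigma\succ0$, and let $T\ge0$ be $G$-invariant. Then*
$$\Gamma(q)+B(q)=S(q)\le H(\hat g(x)),\tag{1}$$
$$\mathbb E\,T(x)\le B(q)+\log\mathbb E_{\mathcal N(\mu,I)}e^{T},\tag{2}$$
$$\Gamma(q)\ge\tfrac12\big(\log\det\Sigma+\dim\mathcal W-\mathbb E D(x)\big).\tag{3}$$
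*Moreover, $\Gamma(q)\le S(q)$ and $B(q^*)\le S(q^*)$.*

*Proof.* Invariance of $p$ gives $\Gamma+B=\log|G|+H(q)-H(q^G)=S$, which is Theorem 4.1 of Gelberg et al. The inequality in (1) holds because $g=\hat g(g\cdot x)\hat g(x)^{-1}$. Inequality (2) is the Donsker–Varadhan inequality for $q^G$ and $p$. Keeping only the nearest component of $p$ gives (3). Finally, $B\ge0$ and $\Gamma(q^*)\ge\Gamma(\mathcal N(\mu,I))\ge0$. ∎

## 3 Effects of Width and Depth on the Threshold for Mode-Seeking

**One or two weights per neuron.** For one hidden layer, let $b_d(\alpha)$ be the supremum of $B(q^*)/n$ over all widths $n\ge2$, all $\mu$ with $\Delta\ge\alpha$, and all minimizers $q^*$. Set
$$\alpha_c=\big(32\pi/\sqrt3\big)^{1/2}\approx7.62 .$$

**Theorem 3.1.**

(a) *$b_1(\alpha)<\infty$ for every $\alpha>0$.*

(b) *$b_2(\alpha)<\infty$ for $\alpha>\alpha_c$, and $b_2(\alpha)=\infty$ for $\alpha<\alpha_c$.*

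(c) *$b_1(\alpha)$ and $b_2(\alpha)$ tend to $0$ as $\alpha\to\infty$.*

The proof is in Section 4.

**Three or more weights per neuron.** Here no constant separation is enough.

**Theorem 3.2.** *Consider one hidden layer of width $n\ge2$.*

(a) *For every $d$, if $\Delta^2\ge C\log n$, then $B(q^*)\le S(q^*)\le e^{-c\Delta^2}$.*

(b) *For every $d\ge3$ and all large $n$, there is $\mu$ with $\Delta^2\ge c\log n$ such that every minimizer has $B(q^*)\ge cn\log n$.*

See Appendix A. The example in (b) is a Gaussian sample of neurons, moved to distinct grid points.

**Deeper networks.** A second hidden layer can force every nearby symmetry to move a constant fraction of the neurons. This makes the separation large without preventing interpolation.

**Theorem 3.3.**

(a) *For every $G$, if $\Delta^2\ge C\log|G|$, then $B(q^*)\le S(q^*)\le e^{-c\Delta^2}$.*

(b) *Consider an MLP with a fixed number, at least two, of hidden layers of width $n$. For all large $n$, there is $\mu$ with $\Delta^2\ge cn$ such that every minimizer has $B(q^*)\ge cn$. In this example, a sample from any component is nearest to its own center with probability at least $1-e^{-cn}$.*

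See Appendix A. At fixed depth, $\log|G|=O(n\log n)$, so the threshold lies between the orders $\sqrt n$ and $\sqrt{n\log n}$.

**Sampled symmetrization.** Let $\mathcal L$ be the ordinary ELBO. Gelberg et al. train with
$$\mathcal L^K(q)=\mathcal L(q)-\mathbb E\log\Big[\frac1K\Big(1+\sum_{j=1}^{K-1}\frac{q(g_j^{-1}\cdot x)}{q(x)}\Big)\Big],$$
where the $g_j$ are independent and uniform on $G$.

**Corollary 3.4.** *The lower bounds of Theorems 3.2(b) and 3.3(b) also hold for every maximizer of $\mathcal L^K$, provided that $\log K\le cn\log n$ and $\log K\le cn$, respectively.*

*Proof.* Jensen's inequality and positivity of the summands give $\mathcal L\le\mathcal L^K\le\mathcal L+\log K$. The upper bound is the usual InfoNCE cap (Poole et al., 2019). A maximizer therefore has gain at least $\Gamma(q^*)-\log K$. Appendix A proves both lower bounds for every Gaussian that attains half the gain of the trial distribution used there. ∎

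## 4 Matching Cost of the Variational Posterior

Heuristically, a neuron spread over $L$ lattice spacings gains $d\log L$ nats of entropy. Its matching cost has order $L$, $\log L$ or $1$ when $d=1$, $d=2$ or $d\ge3$. In the plane, the constants decide the outcome. We must also exclude the possibility that correlations keep the neurons evenly spread and so reduce the cost.

**A sharp matching inequality.** Call $\mu_1,\dots,\mu_n\in\mathbb R^2$ *unit-separated* if their pairwise distances are at least $1$. Put $\varrho=0$ if they are collinear, and $\varrho=2/\sqrt3$ otherwise.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $L_0>1$ with the following property. Let $\mu$ be unit-separated, let $y$ be any nondegenerate Gaussian vector in $(\mathbb R^2)^n$, and let $L_i^2$ be the largest eigenvalue of $\operatorname{Cov}(y_i\mid y_1,\dots,y_{i-1})$. Then*
$$\sum_{i:\,L_i\ge L_0}\log L_i\le(2\pi\varrho+\varepsilon)\,\mathbb ED(y)+\varepsilon n .$$

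See Appendix B. The next result, proved in Appendix C, shows that the constant is optimal.

**Proposition 4.2.** *Fix $\varepsilon>0$ and $L\ge1$. Let $\mu$ be a rectangular $m\times m$ patch of the triangular lattice with one point per unit area. Let $n=m^2$ and $x\sim\mathcal N(\mu,L^2I)$. For all large $m$,*
$$\mathbb ED(x)\le n\Big((1+\varepsilon)\frac{\log L}{2\pi}+C_\varepsilon\Big).$$

**Counting the covered modes.** Theorem 4.1 limits how many modes a Gaussian can cover at a given cost.

**Corollary 4.3.** *For unit-separated $\mu$, every Gaussian $x$ in $(\mathbb R^2)^n$, possibly degenerate, and every $\varepsilon>0$,*
$$H(\hat g(x))\le(4\pi\varrho+\varepsilon)\,\mathbb ED(x)+C_\varepsilon n,\tag{4}$$
$$H(\hat g(x))\le C_\varepsilon\,\mathbb ED(x)+\varepsilon n.\tag{5}$$

*Proof.* Let $y=x+\tau\xi$, with $0<\tau\le1$ and $\xi$ an independent standard Gaussian. Then
$$\mathbb ED(y)\le\mathbb E\|y-\hat g(x)\cdot\mu\|^2=\mathbb ED(x)+2n\tau^2 .$$
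Let $Z(s)$ be the supremum of $\sum_je^{-s\|z-\mu_j\|^2}$ over $z$ and over unit-separated sets. It is finite for $s>0$ and tends to $1$ as $s\to\infty$.

We have $H(\hat g(x))\le I(x;y)+H(\hat g(x)\mid y)$. Bounding the first term by the Gaussian chain rule and the second by Gibbs' inequality gives
$$H(\hat g(x))\le2\sum_i\log(L_i/\tau)+s\big(\mathbb ED(x)+2n\tau^2\big)+n\log Z(s).$$
Taking $\tau=1$ and $s$ small, Theorem 4.1 gives (4).

For (5), assume $\varepsilon\le1$. Choose $s$ with $\log Z(s)\le\varepsilon$, then $\tau$ with $(s+1)\tau^2\le\varepsilon$, and enlarge $L_0$ so that $L_0\ge1/\tau$. By Theorem 4.1, the indices with $L_i\ge L_0$ contribute at most $C(\mathbb ED(x)+\varepsilon n)$.

For any other index, let $\sigma_i^2$ be the largest eigenvalue of $\operatorname{Cov}(x_i)$. Since $L_i^2\le\min(L_0^2,\tau^2+\sigma_i^2)$,
$$\log(L_i/\tau)\le C_\varepsilon\min(1,\sigma_i^2)\le C_\varepsilon\,\mathbb E\min_j\|x_i-\mu_j\|^2 .$$
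To see the last inequality, condition $x_i$ on a line parallel to its top eigenvector. For $r\le1/4$, the $r$-neighborhood of the centers meets this line in intervals of length at most $2r$, at mutual distance at least $1/2$. Their total probability is at most $Cr(1+1/\sigma_i)$. Take $r=c\min(1,\sigma_i)$.

Summing over $i$ and rescaling $\varepsilon$ proves (5). ∎

*Proof of Theorem 3.1.* If $d=1$, embed the line in the plane. After division by $\alpha/\sqrt2$ the centers are unit-separated, so (4) and (5) hold with $D$ replaced by $2D/\alpha^2$.

Apply (2) with $T=D/(2+\varepsilon)$, using $D(x)\le\|x-\mu\|^2$. This gives $\mathbb ED(x)\le(2+\varepsilon)B(q)+C_\varepsilon n$. By (1) and (4), every Gaussian $q$ satisfies
$$S(q)\le\frac{2(4\pi\varrho+\varepsilon)(2+\varepsilon)}{\alpha^2}\,B(q)+C_{\varepsilon,\alpha}\,n.\tag{6}$$
If $\alpha^2>16\pi\varrho$, the coefficient is below $1$ for small $\varepsilon$. Since $B(q^*)\le S(q^*)$, this proves (a) and the first half of (b).

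In the same way, (5) gives $B(q^*)\le C_\varepsilon\alpha^{-2}(B(q^*)+n)+\varepsilon n$. This proves (c).

Now let $\alpha<\alpha_c$. Scale Proposition 4.2 to lattice spacing $\alpha/\sqrt2$, so that the area per point is $\sqrt3\alpha^2/4$. Its Gaussian is mean-field, and (3) gives, for large $m$,
$$\frac{\Gamma(q^*)}n\ge2\Big(1-(1+\varepsilon)\frac{\alpha^2}{\alpha_c^2}\Big)\log L-C_{\varepsilon,\alpha}.$$
For small $\varepsilon$, this is unbounded in $L$. By $\Gamma\le S$ and (6), $B(q^*)/n$ is unbounded too. ∎

## 5 Conclusion

The two-mode picture of interpolation survives at large width only for neurons with at most two weights. In other MLPs, Gaussian VI can remain biased while the distance between equivalent modes tends to infinity. Exact symmetrization removes this bias on our targets, whereas polynomially many sampled permutations do not.

**Limitations.** The targets are symmetric Gaussian mixtures, which idealize BNN posteriors. The thresholds are worst-case over $\mu$ and concern global optima. The deep example uses very large weights, and its lower bound misses the upper bound by a factor $\sqrt{\log n}$. We do not settle the endpoint $\alpha=\alpha_c$.

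**Future directions.** It would be useful to close the gap for deep networks and to treat typical trained weights. The upper bounds in Appendix A use only log-concavity of $q$. We do not know whether Theorem 3.1 extends to all log-concave approximations.

## A Width and Depth Threshold Proofs

We use the following inequality of Lovász and Simonovits (1993). If $\nu$ is a log-concave probability measure, $V$ is convex and centrally symmetric, and $V^t$ is its dilate by $t\ge1$ about its center, then
$$1-\nu(V^t)\le(1-\nu(V))^{(t+1)/2}.\tag{7}$$

Given distinct centers $z_j$, define their *cores* by
$$V_j=\{z:\ |\langle z-z_j,z_k-z_j\rangle|<0.45\,\|z_k-z_j\|^2\text{ for all }k\ne j\}.$$
A union bound gives
$$\mathcal N(z_j,I)(V_j^c)\le\sum_{k\ne j}e^{-\|z_k-z_j\|^2/10}.\tag{8}$$

**Lemma A.1.** *For log-concave $\nu$, we have $1-\max_j\nu(V_j)\le19\big(1-\sum_j\nu(V_j)\big)$. This remains true if each core is intersected with a concentric ball.*

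*Proof.* Write $a_j=\nu(V_j)$, $u=1-\max_ja_j$ and $\gamma=1-\sum_ja_j$. The sets $V_j^{10/9}$ lie in distinct open Voronoi cells. By (7) and Bernoulli's inequality,
$$\nu(V_j^{10/9}\setminus V_j)\ge(1-a_j)\big(1-(1-a_j)^{1/18}\big)\ge ua_j/18 .$$
Summing gives $18\gamma\ge u(1-\gamma)\ge u-\gamma$. ∎

### Proof of Theorem 3.2

**Overlap versus bias.** Take the cores of $\mu_1,\dots,\mu_n$ in $\mathbb R^d$. Suppose that $\mathcal N(\mu_j,I)(V_j^c)\le\beta<1$ for every $j$. For $x\sim q$, let $V_{j(i)}$ be a most likely core for $x_i$. Call $i$ *bad* if $x_i\notin V_{j(i)}$ or if $x_i$ shares a core with another neuron. Let $nu$ be the expected number of bad indices.

Let $T$ count the empty cores, and let $T_0$ count the neurons outside all cores. At most $2(T-T_0)$ neurons share a core. Applying Lemma A.1 to each marginal gives
$$nu\le19\,\mathbb ET_0+2\,\mathbb E(T-T_0)\le19\,\mathbb ET .$$
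The function $T$ is invariant, and $T\le\sum_j\mathbf 1\{x_j\notin V_j\}$. Applying (2) to $\frac12T\log(1/\beta)$ yields
$$nu\le\frac{38\,(B(q)+n\sqrt\beta)}{\log(1/\beta)}.\tag{9}$$

Record the destination $g(i)$ for each bad index, and a blank for every other index. This record and $g\cdot x$ determine $g$, because a good neuron $i$ is the only occupant of $V_{j(i)}$. By subadditivity and concavity, the record has entropy at most $nu\log(en/u)$. Hence, for every $s>0$,
$$S(q)\le nu\log(en/u)\le snu+n^2e^{-s}.\tag{10}$$

**Part (a).** By (8), we may take $\beta=ne^{-\Delta^2/20}$. With $s=\log(1/\beta)/76$, (9) and (10) give
$$S(q)\le\tfrac12\big(B(q)+n\sqrt\beta\big)+n^2\beta^{1/76}.$$
Since $B(q^*)\le S(q^*)$, we get $S(q^*)\le3n^2\beta^{1/76}$. This is at most $e^{-c\Delta^2}$ when $\Delta^2\ge C\log n$.

**Part (b).** We work in three coordinates. Additional coordinates get center $0$ and trial law $\mathcal N(0,1)$, which leaves the gain unchanged.

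Let $\delta\ge1$ and $\nu=\mathcal N(0,\delta^2n^{2/3}I_3)$, and take the trial distribution $x\sim\nu^{\otimes n}$. Theorem 1 of Ledoux and Zhu (2019) states that the empirical law of $n$ standard Gaussian points in $\mathbb R^3$ has expected squared $W_2$ error $O(n^{-2/3})$. After scaling,
$$\mathbb EW_2^2([x],n\nu)\le Cn\delta^2 .$$

Fix a realization $x^0$ satisfying this bound. Rounding $n\nu$ to $\delta\mathbb Z^3$ costs at most $n\delta^2$ and gives each lattice point mass less than $1$. So $x^0$ has a fractional assignment to the lattice, with unit capacities and cost at most $Cn\delta^2$. Without increasing the cost, each $x_i^0$ may be restricted to its $n$ nearest lattice points. Integrality of the bipartite matching polytope then gives distinct lattice points $\mu_i$ with $\|x^0-\mu\|^2\le Cn\delta^2$.

The triangle inequality gives $\mathbb ED(x)\le C_1n\delta^2$ for an absolute $C_1$. Choose $\delta^2=(\log n)/C_1$. Then $\Delta^2\ge2\delta^2$, and (3) gives $\Gamma(\nu^{\otimes n})\ge\frac12n\log n$.

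The centers lie in three dimensions, so we may take $\beta=\mathbb P(\chi_3^2\ge\delta^2/5)\le n^{-c}$. For any Gaussian $q$ with gain at least $\frac14n\log n$, (9) and (10) with $s=\log n$ give
$$\tfrac14n\log n\le S(q)\le C(B(q)+n).$$
Thus $B(q)\ge cn\log n$ for large $n$. ∎

### Proof of Theorem 3.3

**Part (a).** Take the cores $V_g$ of the orbit in $\mathcal W$, and put $u=1-\max_gq(V_g)$. Suppose that $\mathcal N(\mu,I)(V_e^c)\le\beta<1$. Let $T$ indicate that $x$ is outside all cores. As above, Lemma A.1 and (2) give
$$u\le\frac{38\,(B(q)+\sqrt\beta)}{\log(1/\beta)}.\tag{11}$$
By (1) and Fano's inequality, $S(q)\le u\log(e|G|/u)\le su+|G|e^{-s}$. Take $\beta=|G|e^{-\Delta^2/10}$ and $s=\log(1/\beta)/76$. This yields $S(q^*)\le3|G|\beta^{1/76}$, which proves (a).

**Part (b): a code.** By Gallager (1963), there is $\gamma>0$ with the following property. For every large multiple $m$ of $30$, some binary linear code of length $m$ and distance at least $\gamma m$ is defined by $m/10$ parity checks, each on $30$ positions. Every position occurs in a check.

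Let $A=\mathbb F_2^k$, where $Q=2^k$ is a large constant. Impose the same checks on $A^m$, and call the resulting code $\mathcal C$. Each nonzero word has at least $\gamma m$ nonzero symbols. There is a set of at least $0.9m$ positions on which a codeword can be prescribed arbitrarily. Take the largest multiple $m$ of $30$ with $mQ^{29}\le n$, so that $m\ge cn$.

**The network.** The first hidden layer contains neurons $(v,a)\in\{1,\dots,m\}\times A$. The second contains a neuron $(f,\sigma)$ for each check $f\in\{1,\dots,m/10\}$ and each $A$-valued assignment $\sigma$ to its positions that satisfies it. All other hidden neurons are padding.

Define an integer weight vector $\omega_0$ as follows.

- Neuron $(v,a)$ has bias $v$, and neuron $(f,\sigma)$ has bias $f$.
- Padding neurons have distinct negative biases.
- If $v$ occurs in $f$, the edge from $(v,a)$ to $(f,\sigma)$ has weight $\ell(\sigma_v-a)$, for a fixed bijection $\ell:A\to\{1,\dots,Q\}$.
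- All other weights are zero.

A permutation fixing $\omega_0$ fixes the padding and preserves the labels $v$ and $f$. Suppose it sends $(v,a)$ to $(v,a')$ and $(f,\sigma)$ to $(f,\sigma')$, with $v$ in $f$. Then $a'-a=\sigma'_v-\sigma_v$. The left side does not depend on $(f,\sigma)$ and the right side does not depend on $a$. So the common value $h_v$ depends only on $v$, and $h$ satisfies every check. Conversely, translation by any codeword fixes $\omega_0$. The stabilizer of $\omega_0$ is therefore $\mathcal C$.

Let $\omega_1$ have bias $b=\sqrt{6\log Q}$ on each neuron $(v,0)$ and be zero elsewhere. Choose $R$ so that a standard Gaussian in $\mathcal W$ has norm at least $R$ with probability at most $e^{-m}$. Set $\mu=M\omega_0+\omega_1$, with $M$ so large that
$$\|g\cdot\mu-\mu\|>2nR\qquad\text{for all }g\notin\mathcal C .$$
A codeword with $j$ nonzero symbols moves $\mu$ by squared distance $12j\log Q$. Hence $\Delta^2\ge cn$.

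Intersect each core with the concentric ball of radius $R$. The constraints from $g\notin\mathcal C$ are then redundant in $V_e$. For large $Q$, the union bound in (8) shows that a component misses its core with probability at most
$$e^{-m}+\sum_{j\ge\gamma m}\binom mjQ^jQ^{-1.2j}\le e^{-m}+2^mQ^{-\gamma m/5}\le2e^{-m}.$$
This proves the last assertion of (b). It also shows that (11) holds for these cores with $\beta=2e^{-m}$.

**The gain.** Take the trial distribution $x=M\omega_0+\xi$, with $\xi$ standard Gaussian. Let $\xi_{v,a}$ be the noise in the bias of $(v,a)$. By (3),
$$\Gamma\ge b\,\mathbb E\max_{h\in\mathcal C}\sum_v\xi_{v,h_v}-mb^2/2 .$$
Choose the best symbol at each freely prescribable position, and complete the codeword without looking at the other noise. The remaining positions contribute zero in expectation. The expected maximum of $Q$ independent standard Gaussians is $(1-o_Q(1))\sqrt{2\log Q}$. Therefore
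$$\Gamma\ge m\big(0.9\sqrt{12}-3-o_Q(1)\big)\log Q\ge m$$
for large $Q$.

**The bias.** Let $q$ be any Gaussian with gain at least $m/2$, and let $V_{g_0}$ be its most likely core. Suppose $u\le1/2$. By (7), $\|x-g_0\cdot\mu\|<nR$ except with probability $2^{-n/2}$. On this event, $\hat g(x)\in g_0\mathcal C$. Splitting space into the core, the rest of this ball, and the exterior gives
$$m/2\le H(\hat g(x))\le\log3+um\log Q+2^{-n/2}\log|G| .$$
So $u\ge c$ for large $n$, whether or not $u\le1/2$. Now (11) gives $B(q)\ge cn$. ∎

## B Planar Matching Lower Bound

We test the matching against a martingale built from truncated logarithmic potentials. Each potential is restricted to a cone of frequencies, which controls its interaction with correlated points.

Fix $\eta\in(0,1/10)$. In this appendix, constants may depend on $\eta$. Put
$$T=1/\eta,\qquad J=[-2T,2T],\qquad w(z)=(1+\|z\|)^{-5/2}.$$

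**Lemma B.1.** *For every large $L$, with $\lambda=L/(20T)$, there is a Schwartz function $F:\mathbb R^2\to\mathbb R$ with the following properties.*

(i) *$F(0)\ge(1-5\eta)\log L$ and $\int\|\nabla F\|^2\le2\pi F(0)$.*

(ii) *$\|\nabla^jF(z)\|\le C(L^\eta+\|z\|)^{-j}$ for $j=1,2$.*

(iii) *Let $Y$ be Gaussian in $\mathbb R^2$, and let $\sigma(t)$ be the standard deviation of $Y_1+tY_2$. If $\sigma>\lambda$ on $J$, then*
$$|\mathbb EF(Y)|\le CL^{-\eta}\,\mathbb Ew(Y).\tag{12}$$
*Otherwise,*
$$\mathbb EF(Y)\ge-CL^{-\eta}\,\big|\{t\in J:\sigma(t)\le2\lambda\}\big|.\tag{13}$$

We prove the lemma after the theorem.

### Proof of Theorem 4.1

Let $\mathcal I=\{i:L_i\ge L_0\}$, and write $\mathbb E_i$ for expectation given $y_1,\dots,y_{i-1}$. Let $e_i$ be a top unit eigenvector of the conditional covariance of $y_i$. Let $F_i$ be the function of Lemma B.1 for $L=L_i$, rotated so that its first axis is $e_i$. Define
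$$f(z)=\sum_{i\in\mathcal I}\big(F_i(z-y_i)-\mathbb E_iF_i(z-y_i)\big),\qquad \Phi=\sum_{i\in\mathcal I}F_i(0).$$
The conditional expectations are taken at fixed $z$, so $\mathbb Ef(\mu_j)=0$. Put $\mathcal E=n+\mathbb ED(y)$. The notation $o(\mathcal E)$ refers to $L_0\to\infty$, uniformly in $n$, $\mu$ and the law of $y$.

We use the dual Doob inequality, for $X_i\ge0$, and its combination with the square function inequality, for adapted vectors $Z_i$ (Burkholder, 1973):
$$\mathbb E\Big(\sum_i\mathbb E_iX_i\Big)^2\le4\,\mathbb E\Big(\sum_iX_i\Big)^2,\qquad
\mathbb E\Big\|\sum_i(Z_i-\mathbb E_iZ_i)\Big\|^4\le C\,\mathbb E\Big(\sum_i\|Z_i\|^2\Big)^2.\tag{14}$$

**Step 1: crowding.** Suppose a unit square contains $k$ of the $y_j$. They are matched to distinct unit-separated centers. Unless $k\le C$, at least half of them therefore travel a distance of at least $c\sqrt k$. So the squared counts of the unit grid squares sum to at most $C(n+D(y))$.

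Let $N(z)=\sum_jw(z-y_j)$. Since $w$ is summable on the grid, Young's convolution inequality gives
$$\mathbb E\int N^2\le C\mathcal E.\tag{15}$$
The function $w$ varies by a bounded factor over unit distances. Hence, for every $z$ and every positive mixture $M$ of translates of $w$,
$$\sum_jN(\mu_j+z)^2\le C\int N^2,\qquad \sum_jM(y_j)\le C\int MN.\tag{16}$$

**Step 2: values at the sample.** We claim that
$$\mathbb E\sum_jf(y_j)\ge\Phi-o(\mathcal E).\tag{17}$$

Conditionally on the past, $z-y_i$ has $\sigma(t)\ge L_i$ in the axes of $F_i$, so (12) applies. Put $M(z)=\sum_i\mathbb E_iw(z-y_i)$. The subtracted terms of $f$ contribute at most $CL_0^{-\eta}\,\mathbb E\sum_jM(y_j)$ in absolute value. This is $o(\mathcal E)$ by (14)–(16) and Cauchy–Schwarz.

It remains to sum $\mathbb EF_i(y_j-y_i)$. The terms with $j=i$ give $\Phi$. The terms covered by (12) contribute at most $CL_0^{-\eta}\,\mathbb E\sum_jN(y_j)=o(\mathcal E)$ in absolute value.

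For the other terms, pass from slopes $t$ to directions $\theta$ in (13). Each such term is at least $-CL_i^{-\eta}|\Theta_{ij}|$, where
$$\Theta_{ij}=\Big\{\theta\in\mathbb S^1:\ |\theta\cdot e_i|\ge\frac1{3T},\quad \operatorname{sd}\big(\theta\cdot(y_j-y_i)\big)\le\frac{L_i}{10T}\Big\}.$$
Suppose that $\theta\in\Theta_{ij}\cap\Theta_{i'j}$ with $i<i'$. Conditioning on the past of $i'$, and then using the triangle inequality through $y_j$, gives
$$\frac{L_{i'}}{3T}\le\operatorname{sd}\big(\theta\cdot(y_{i'}-y_i)\big)\le\frac{L_i+L_{i'}}{10T}.$$
Thus $L_{i'}\le3L_i/7$. For fixed $j$ and $\theta$, the relevant values of $L_i$ are geometrically spaced, so
$$\sum_{i\in\mathcal I}L_i^{-\eta}\,\mathbf 1\{\theta\in\Theta_{ij}\}\le CL_0^{-\eta}.$$
Integrating over $\theta$ and summing over $j$ proves (17).

**Step 3: gradients at the centers.** By Thue's circle packing theorem, a square of side $\ell$ contains at most $(2/\sqrt3+o(1))\ell^2$ unit-separated points. It contains $O(\ell)$ collinear ones. Fix $\ell$ so that every such square contains at most $(\varrho+\eta)\ell^2$ centers.

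Tile the plane with these squares. By (ii), the gradient of $\|\nabla F_i\|^2$ is at most $C(1+\|z\|)^{-3}$. Its oscillations over the tiles therefore have bounded sum. By (i), for large $L_0$,
$$\sup_z\sum_j\|\nabla F_i(\mu_j-z)\|^2\le2\pi(\varrho+\eta)F_i(0)+C\le2\kappa F_i(0),\qquad \kappa:=\pi(\varrho+2\eta).$$
Orthogonality of martingale differences gives
$$\mathbb E\sum_j\|\nabla f(\mu_j)\|^2\le2\kappa\Phi.\tag{18}$$

**Step 4: Taylor remainders.** Define
$$R_j(z)=f(\mu_j+z)-f(\mu_j)-\nabla f(\mu_j)\cdot z,\qquad X_j=\int\frac{\|\nabla R_j(z)\|^4}{\|z\|^4}\,dz .$$
Morrey's inequality bounds the oscillation on a disk of radius $r$ by $Cr^{1/2}$ times the $L^4$ norm of the gradient on that disk. With Young's inequality, it gives
$$|R_j(z)|\le C\|z\|^{3/2}X_j^{1/4}\le\eta\|z\|^2+CX_j.\tag{19}$$

Put $\rho=L_i^\eta+\min(\|v\|,\|v+z\|)$. Use the Hessian bound in (ii) if $\|z\|\le\rho/2$, and the gradient bound otherwise. This gives
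$$\begin{aligned}\|\nabla F_i(v+z)-\nabla F_i(v)\|^2&\le C\rho^{-2}\min(1,\|z\|/\rho)^2\\&\le CL_0^{-\eta/6}\min(\|z\|^2,\|z\|^{2/3})\big(w(v)+w(v+z)\big).\end{aligned}$$
By (14),
$$\frac{\mathbb E\|\nabla R_j(z)\|^4}{\|z\|^4}\le CL_0^{-\eta/3}\min(1,\|z\|^{-8/3})\,\mathbb E\big[N(\mu_j)^2+N(\mu_j+z)^2\big].$$
The factor $\min(1,\|z\|^{-8/3})$ is integrable on the plane. Hence (15) and (16) give $\mathbb E\sum_jX_j=o(\mathcal E)$.

**Step 5: duality.** By (19), for every $z$,
$$f(\mu_j+z)-f(\mu_j)\le(\kappa+\eta)\|z\|^2+\frac{\|\nabla f(\mu_j)\|^2}{4\kappa}+CX_j .$$
Sum along an optimal matching and take expectations. By (17), (18) and Step 4,
$$\Phi\le(\kappa+\eta)\,\mathbb ED(y)+\Phi/2+o(\mathcal E).$$
Together with (i), this gives
$$(1-5\eta)\sum_{i\in\mathcal I}\log L_i\le2(\kappa+\eta)\,\mathbb ED(y)+o(\mathcal E).$$
Choose $\eta$ small and then $L_0$ large. ∎

### Proof of Lemma B.1

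Choose smooth cutoffs $\chi,\psi$ with values in $[0,1]$. Let $\chi=1$ on $[-T/2,T/2]$ and $\chi=0$ outside $[-T,T]$. Let $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. Put
$$r=L^\eta,\qquad R=L^{1-2\eta},\qquad W=L^{1-\eta},\qquad a(s)=(e^{-rs}-e^{-Rs})\psi(Ws).$$
With the symbol $m(k)=\chi(k_2/k_1)\,a(\|k\|)$, define
$$F(z)=\frac1{2\pi}\int_{\mathbb R^2}m(k)\cos(k\cdot z)\frac{dk}{\|k\|^2}
=\frac1\pi\int\chi(t)\,\phi\Big(\frac{z_1+tz_2}{\sqrt{1+t^2}}\Big)\frac{dt}{1+t^2},\tag{20}$$
where $\phi(v)=\int_0^\infty a(s)\cos(sv)\,ds/s$. Without $\psi$, this last integral is elementary, and removing $\psi$ changes it by at most $2R/W$. Thus
$$\Big|\phi(v)-\frac12\log\frac{R^2+v^2}{r^2+v^2}\Big|\le2L^{-\eta}.\tag{21}$$

**Part (i).** We have $\pi^{-1}\int\chi(t)(1+t^2)^{-1}dt\ge1-4\eta/\pi$. With (21), this gives the bound on $F(0)$. Since $0\le m\le1$, Plancherel's identity gives
$$\int\|\nabla F\|^2=\int m(k)^2\|k\|^{-2}\,dk\le2\pi F(0).$$

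**Part (ii).** The symbol satisfies $\|\nabla^jm(k)\|\le C_j\|k\|^{-j}e^{-r\|k\|/2}$. Split it smoothly into dyadic annuli $\|k\|\asymp s$, where $s\ge c/W$. Integration by parts shows that the corresponding pieces of $F$ satisfy
$$\|\nabla^jF_s(z)\|\le Cs^je^{-crs}(1+s\|z\|)^{-3}.$$
Summing over dyadic $s$ proves (ii).

**Part (iii), first case.** Write $Y=\mathbb EY+A\zeta$, with $\zeta$ standard Gaussian, and let $A_1,A_2$ be the rows of $A$. The segment $\{A_1+tA_2:t\in J\}$ has distance greater than $\lambda$ from the origin. So some unit vector $e$ has inner product greater than $\lambda$ with all its points. The vector $u=Ae$ then satisfies $u_1-2T|u_2|>\lambda$.

Put $v=\lambda u/u_1$. Then $v_1=\lambda$, $|v_2|\le\lambda/(2T)$ and $vv^\top\preceq AA^\top$. We may therefore write $Y=Y'+\xi v$, with $\xi\sim\mathcal N(0,1)$ independent of $Y'$.

Averaging over $\xi$ multiplies the symbol by $e^{-(k\cdot v)^2/2}$, and $|k\cdot v|\ge cL\|k\|$ on its support. The same dyadic estimate gives
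$$|\mathbb EF(z+\xi v)|\le C\sum_{s\ge c/W}e^{-cL^2s^2}(1+s\|z\|)^{-3}\le CL^3e^{-cL^{2\eta}}w(z).$$
On the other hand, $\mathbb Ew(z+\xi v)\ge w(z)\,\mathbb Ew(\xi v)\ge cL^{-5/2}w(z)$. Averaging over $z=Y'$ proves (12).

**Part (iii), second case.** Let $\sigma(t_0)\le\lambda$ with $t_0\in J$, and put $J_s=\{t\in J:\sigma(t)\le(1+s)\lambda\}$. The function $\sigma$ is convex. For $s\ge1$, contraction by $1/s$ about $t_0$ therefore maps $J_s$ into $J_1$. Hence $|J_s|\le s|J_1|$, and summing over dyadic $s$ gives
$$\int_{J\setminus J_1}\sigma(t)^{-2}\,dt\le C\lambda^{-2}|J_1| .$$

On $J_1$, we use $\phi\ge-2L^{-\eta}$, from (21). On $J\setminus J_1$, the Gaussian characteristic function gives
$$\Big|\mathbb E\phi\Big(\frac{Y_1+tY_2}{\sqrt{1+t^2}}\Big)\Big|\le\int_{1/W}^\infty e^{-cs^2\sigma(t)^2}\frac{ds}s\le\frac{CW^2}{\sigma(t)^2}.$$
Insert these bounds in (20). Since $W^2/\lambda^2\le CL^{-2\eta}$, this proves (13). ∎

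## C Planar Matching Upper Bound

*Proof of Proposition 4.2.* The patch lies in a rectangle $\Omega$ tiled by $n$ congruent rectangular cells of area $1$, each containing one center.

Write $x_i=\mu_i+L\xi_i$. Define $x_i'$ by replacing $\mu_i$ with an independent uniform point of its cell, adding $L\xi_i$, and folding the result into $\Omega$ by reflections. Folding moves a point by at most twice its distance to $\Omega$. Hence
$$\mathbb E\|x-x'\|^2\le Cn+O_L(m).$$

Let $(\phi_k,\lambda_k)$ be the normalized Neumann eigenpairs of $\Omega$. Let $P_s$ be the heat semigroup, with $P_s\phi_k=e^{-s\lambda_k}\phi_k$. The density of $x_i'$ is $P_{L^2/2}$ applied to the indicator of its cell, so these densities sum to $1$.

Fix $s\ge1$. Let $u_i$ be the heat kernel at time $s$ started from $x_i'$, and let $u=\sum_iu_i$. For large $m$,
$$\mathbb Eu=1,\qquad 0\le u_i\le C/s,\qquad W_2^2([x'],u)\le4sn .$$
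Let $v_i$ be the gradient field with zero normal boundary component and $\operatorname{div}v_i=u_i-\mathbb Eu_i$. These fields are independent and centered. Put $v=\sum_iv_i$.

**Energy.** Let $\Pi$ denote averaging over cells. The Poincaré inequality on each cell gives $\|\Pi\phi_k\|_2^2\ge1-C\lambda_k$. Therefore
$$\operatorname{Var}\sum_i\phi_k(x_i')=1-e^{-L^2\lambda_k}\|\Pi\phi_k\|_2^2\le\min\big(1,(L^2+C)\lambda_k\big).$$
Expanding $v$ in eigenfunctions gives
$$\frac1n\,\mathbb E\int_\Omega\|v\|^2\le\frac1n\sum_{\lambda_k>0}e^{-2s\lambda_k}\min(\lambda_k^{-1},L^2+C).$$
The frequencies of a rectangle form a grid, so the right side is a Riemann sum. As $m\to\infty$, it converges to
$$\frac1{4\pi}\int_0^\infty e^{-2s\lambda}\min(\lambda^{-1},L^2+C)\,d\lambda\le\frac{\log L}{2\pi}+C.\tag{22}$$

**Transport.** Fix $\eta\in(0,1/2)$ and put $\vartheta(t)=1-(1-t)^{1+\eta}$. The Benamou–Brenier formula bounds $W_2^2$ by the kinetic energy of any connecting path. The path $1-\vartheta+\vartheta u$ has flux $-\dot\vartheta v$, so
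$$W_2^2(1,u)\le\int_\Omega\|v\|^2\int_0^1\frac{\dot\vartheta^2\,dt}{1-\vartheta+\vartheta u}\le\int_\Omega\|v\|^2\Big(\frac{1+\eta}{1-\eta}+C_\eta(u-1)^2\Big).$$
The last step uses $\int\dot\vartheta^2\le1+\eta$ where $u\ge1-\eta$, and $\int\dot\vartheta^2/(1-\vartheta)<\infty$ elsewhere.

At each point of $\Omega$, expand the products and use independence and Cauchy–Schwarz:
$$\mathbb E\big[\|v\|^2(u-1)^2\big]\le\Big(\frac C{s^2}+3\sum_i\operatorname{Var}u_i\Big)\mathbb E\|v\|^2\le\frac Cs\,\mathbb E\|v\|^2 .$$
Choose $\eta$ small and then $s$ large, both depending only on $\varepsilon$. By (22), for large $m$,
$$\mathbb EW_2^2(1,u)\le n\Big((1+\varepsilon/2)\frac{\log L}{2\pi}+C_\varepsilon\Big).$$

Finally,
$$\sqrt{D(x)}\le\|x-x'\|+W_2([x'],u)+W_2(u,1)+W_2(1,[\mu]).$$
Every term except $W_2(u,1)$ has expected square at most $C_\varepsilon n$. Squaring and applying Young's inequality completes the proof. ∎
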